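# Uniform Sampling Undoes Weight Sharing in Deep Generative Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An injective piecewise affine generator with a uniform latent vector samples its manifold uniformly exactly when all of its regions stretch volume by the same factor. We ask what it costs to replace a given generator by one that samples the same manifold uniformly. A replacement always exists, and its size can be linear in that of a triangulation of the manifold. We prove that, for almost every output layer, an injective replacement needs about one new parameter per tangent plane. The bound holds up to a factor logarithmic in the depth, however small the original generator was. For constant-determinant samplers we find the exact order of this trade-off between parameters and depth. We also exhibit a generator of size $O(n)$, with dyadic weights, whose manifold no ReLU network of size below $2^{n/2}/9$ samples uniformly when $n$ is large. This bound is unconditional. It allows any depth, any latent dimension and any real weights, and it extends to limits of such networks.

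## 1. Introduction

A Deep Generative Network (DGN) turns a latent vector $z\in\mathbb R^S$ into a sample $G(z)\in\mathbb R^D$, typically with $S<D$. With ReLU-type nonlinearities, $G$ is affine on each region $\omega$ of a latent partition, with slope matrix $A_\omega$. Balestriero, Paris and Baraniuk (2020) used this structure to describe the generated manifold and its density. They observed that its many pieces are tied together by *weight sharing*. They also showed (their Prop. 5) that a uniform latent vector gives uniform samples exactly when $\det(A_\omega^TA_\omega)$ does not depend on $\omega$.

Later work obtains uniform samples outside the network, by resampling latent vectors according to these determinants (Humayun et al., 2022). We ask whether the correction fits inside a network: *if a small DGN generates a manifold, does a small DGN sample it uniformly?*

The usual lower bound methods do not decide this. Counting regions (Telgarsky, 2016; Arora et al., 2018; Bailey & Telgarsky, 2018) fails, because the small generator already produces all the pieces. Counting degrees of freedom fails, because its few parameters describe the target. The exponential bounds that we know of for explicit targets restrict either the depth or the signs of the weights (Hertrich & Loho, 2024). We give a negative answer without such restrictions. Our contributions are the following.

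**[C1]** We construct *exact uniform samplers* for every injective DGN, including one of linear size whose depth depends only on $S$ (Section 3).

**[C2]** We show that the volume factors of a typical DGN are *arithmetically independent*: each tangent plane contributes a new square root (Section 4).

**[C3]** We turn this independence into *size lower bounds* at every depth. For constant-determinant samplers, the bound on new parameters is optimal (Section 5.1). For arbitrary samplers, it remains exponential in the size of the generator (Sections 5.2 and 5.3).

## 2. Background

**Networks.** A network is a feedforward ReLU network with $L$ affine layers and real parameters. Skip connections are allowed. Its *size* $N$ is the number of nonzero weights and biases plus the number of latent, hidden and output units. In particular $L\le N$. Leaky ReLU and absolute value units are combinations of two ReLUs.

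The *code* of an input records which units are active. Once the code is fixed, every pre-activation and every output is affine in the input. Its coefficients are integer polynomials of degree at most $L$ in the parameters.

**Generated Manifold.** Let $\Omega$ be the set of regions of constant code that have positive volume in $[0,1]^S$. On $\omega\in\Omega$, write

$$G(z)=A_\omega z+b_\omega,\qquad d_\omega=\det(A_\omega^TA_\omega).$$

The generated manifold is $M=G([0,1]^S)$. We call $S$-dimensional volume *area*, so $G$ multiplies area on $\omega$ by $\sqrt{d_\omega}$. The *tangent planes* of $G$ are the $S$-dimensional column spaces of the $A_\omega$. We denote their number by $R$ and assume $R\ge1$. Let $Z$ be the area of $M$, and let $\mu$ be area on $M$ divided by $Z$.

**Definition 1.** A *sampler* of $M$ is a network $H:\mathbb R^{S'}\to\mathbb R^D$ such that $H(z)$ has law $\mu$ when $z$ is uniform on $[0,1]^{S'}$. It is *equiareal* if $S'=S$ and its slopes $A$ have the same positive value of $\det(A^TA)$ on all regions.

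By the criterion recalled above, every injective sampler is equiareal.

A Gaussian latent vector would never work. One of the finitely many regions of $\mathbb R^{S'}$ has a full-dimensional recession cone. A bounded network is constant on that region, so its law has an atom.

**Square Roots.** Let $K\subset\mathbb R$ be a field. Call positive numbers $d_1,\dots,d_r\in K$ *independent* if no product over a nonempty subset of them is a square in $K$. We use the following fact from Kummer theory (Lang, 2002, Ch. VI, §8).

> **(K)** If $d_1,\dots,d_r$ are independent, then the $2^r$ numbers $\prod_{j\in I}\sqrt{d_j}$, $I\subseteq\{1,\dots,r\}$, are linearly independent over $K$.

## 3. Uniform Samplers of the Generated Manifold

In this section $G$ is injective on the cube. We fix a triangulation of the cube into $T$ simplices, on each of which $G$ is affine.

### 3.1. Reparametrizing the Latent Space

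The existence of a sampler follows from the piecewise linear version of Moser's theorem, due to Henriques and Pak (2004). We record a version with a size bound, obtained by moving mass between neighboring simplices.

**Proposition 1.** *There is a piecewise affine homeomorphism $h$ of the cube such that $G\circ h$ is an injective sampler of size $N(G)+O_S(T)$.* (Proof in Appendix A.1.)

### 3.2. A Sampler of Bounded Depth

The depth of this network grows with $T$. We can avoid that by letting the sampler cover the manifold a fixed number of times.

**Theorem 1.** *The manifold $M$ has an equiareal sampler of size $O(S^2DT)$ and depth $O(S)$.* (Proof in Appendix A.2.)

Both constructions spend parameters on every simplex, and neither uses the weight sharing in $G$. The rest of the paper shows that little can be gained from it.

## 4. The Square Roots of a Generator

### 4.1. Root Rank and Tangent Planes

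From now on, $K$ is the field generated by the parameters of $G$, including the slope of any leaky ReLU. Each $d_\omega$ lies in $K$, but its square root need not.

**Definition 2.** The *root rank* $r$ of $G$ is the largest size of an independent family of nonzero determinants $d_\omega$.

Two regions with the same tangent plane satisfy $A_{\omega'}=A_\omega C$ for a matrix $C$ over $K$. Then $d_{\omega'}=\det(C)^2d_\omega$, so $r\le R$. A random output layer gives equality.

**Theorem 2.** *Let $G(z)=VF(z)+b$, where $F:\mathbb R^S\to\mathbb R^n$ is any network and $D>S$. For every $b$ and Lebesgue almost every $V\in\mathbb R^{D\times n}$, we have $r=R$.* (Proof in Appendix A.3.)

The hidden layers are arbitrary. They may be convolutional, trained or sparse. The hypothesis $D>S$ is needed, since for $D=S$ every $d_\omega=\det(A_\omega)^2$ is a square.

### 4.2. Application: Leaky ReLU Generators

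For a standard architecture, counting tangent planes is nearly the same as counting regions.

**Proposition 2.** *Consider a fully connected leaky ReLU generator with slope $0<\alpha<1$, whose hidden and output widths all exceed $S$. For almost all parameters,*

$$r=R\ge|\Omega|/2^{L-1}.$$

*Moreover $r=|\Omega|$, unless some layer is entirely active on one region and entirely inactive on another.* (Proof in Appendix A.4.)

### 4.3. Application: A Polygon Inscribed in a Parabola

Large root rank does not require irrational weights. Let $f_n$ be the piecewise linear interpolant of $x^2$ at the multiples of $2^{-n}$ in $[0,1]$. Yarotsky (2017) showed that

$$f_n(x)=x-\sum_{k=1}^n4^{-k}g^{\circ k}(x),$$

where $g(x)=\min(2x,2-2x)$. Hence

$$G_n(z)=(z,f_n(z_1))\in\mathbb R^{S+1}$$

is an injective DGN of size $O(n+S)$ with dyadic parameters.

**Proposition 3.** *The root rank of $G_n$ is at least $(1/2-O(1/n))\,2^n$.* (Proof in Appendix A.5.)

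## 5. The Size of a Uniform Sampler

### 5.1. Equiareal Samplers

Many polynomials in few variables must satisfy a multilinear relation, which independent square roots cannot do. This dimension argument is due to Shoup and Smolensky (1997). Square roots of primes have been used to build polynomials that are hard to evaluate (Baur & Halupczok, 1999) and rigid matrices (Lokam, 2006). There the roots are written into the target by design. Here a small network produces exponentially many of them through its area element.

**Lemma 1.** *Let $F_1,\dots,F_r$ be polynomials over $K$ in $P$ variables, of degree at most $\Delta$, where $\Delta\ge1$. If $r>2(P+1)\log_2(10\Delta)$, then $\Psi(F_1,\dots,F_r)\equiv0$ for some nonzero homogeneous multilinear polynomial $\Psi$ over $K$.* (Proof in Appendix A.6.)

By (K), every such $\Psi$ satisfies

$$\Psi(\lambda c_1\sqrt{d_1},\dots,\lambda c_r\sqrt{d_r})\ne0 \tag{1}$$

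whenever the $d_j$ are independent, the $c_j\in K$ are nonzero, and $\lambda$ is a nonzero real number.

The *new parameters* of a sampler are the distinct values outside $K$ that occur among its weights and biases. This count is generous to the sampler. Width is free, repeated values are counted once, and any rational function of the original parameters is free.

**Theorem 3.** *Every equiareal sampler of depth $L$, size $N$ and with $P$ new parameters satisfies*

$$N\ \ge\ P+1\ \ge\ \frac{r}{2\log_2(10SL)}.$$

*In particular, $N=\Omega_S(r/\log r)$ at every depth.* (Proof in Appendix A.7.)

Suppose that a generator has $P$ parameters, depth $L$ and root rank above $2(P+1)\log_2(10SL)$. Then no choice of parameters in its own architecture gives an injective sampler of its manifold.

The logarithm of the depth in Theorem 3 is necessary.

**Theorem 4.** *Let $G$ be injective. For every integer $k\ge1$, there is an equiareal sampler of depth $2^{k+1}+O(S)$ with at most $\lceil R/k\rceil+1$ new parameters. Consequently, if $r=R$, the least value of $P+1$ over equiareal samplers of depth at most $L$ is*

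$$\Theta_S\!\left(1+\frac{R}{\log L}\right)\qquad\text{for all }L\ge L_0(S).$$

(Proof in Appendix A.8.)

### 5.2. Arbitrary Samplers

A general sampler may use extra latent variables. It may also let many regions with different determinants overlap, so that only their total density is constant. The slopes are then no longer determined by $M$, and we apply Lemma 1 to probabilities instead.

**Theorem 5.** *Let $G$ have root rank $r\ge1$. There is $\varepsilon>0$, depending on $G$, with the following property. Let $H$ be any network of size $N$, depth $L$ and latent dimension $S'$ such that*

$$N\le\frac{\sqrt r}{6}\qquad\text{or}\qquad N<\frac{r}{10\,S'L\log_2(2r)}.$$

*Then the law of $H(z)$, for $z$ uniform on $[0,1]^{S'}$, is at Wasserstein distance at least $\varepsilon$ from $\mu$.* (Proof in Appendix A.9.)

The weights of $H$ are not assumed bounded. So $\mu$ is not reached even when they diverge.

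### 5.3. Application: Small Generators without Small Samplers

Cutting each of the $2^n$ slabs of $G_n$ in the standard way gives a triangulation with $T=S!\,2^n$. Propositions 1 and 3 and Theorems 1, 3 and 5 then give the following.

**Corollary 1.** *Fix $S\ge1$. For large $n$, the manifold of the size-$O(n)$ generator $G_n$ has these properties.*

1. *Every sampler has size greater than $2^{n/2}/9$.*
2. *The smallest injective sampler has size between $\Omega(2^n/n)$ and $O(2^n)$.*
3. *For each fixed $L\ge L_0(S)$, the smallest equiareal sampler of depth at most $L$ has size $\Theta(2^n)$.*

The generator need not be deep. In general position, $2S$ hyperplanes through the center of the cube cut it into $2^{2S-1}$ regions (Cover, 1965). These regions survive small perturbations. For a leaky ReLU layer with such hyperplanes, Proposition 2 gives $r\ge4^{S-1}$.

**Corollary 2.** *Consider generators with one hidden layer of $2S$ leaky ReLUs and with $D>S$. For almost every parameter in a nonempty open set, every sampler has size greater than $2^S/12$.*

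For $S\le2$ the bounds match generator by generator. Euler's formula gives $T=O(|\Omega|)$ for a partition into convex regions. If $G$ is injective and $r=|\Omega|$, its smallest equiareal sampler therefore has size $\Theta(|\Omega|)$, for fixed $D$ and a fixed depth bound $L\ge L_0(S)$.

### 5.4. On the Scope of the Bounds

Our bounds concern exact sampling and limits of networks of bounded size. We do not estimate $\varepsilon$ in Theorem 5, and a fixed tolerance can be much cheaper. For example, split the slabs of $G_n$ into $k$ equal blocks, where $k\le2^n$ is a power of two. Give each block its correct mass by a $k$-piece change of $z_1$. Since $\log\sqrt{d_\omega}$ varies by at most $1/k$ within a block, the resulting density is within a factor $e^{\pm1/k}$ of uniform. The size is only $O(n+S+k)$.

Two gaps remain for $G_n$. One is the factor $n$ for injective samplers. The other is the gap between $2^{n/2}$ and $2^n$ for unrestricted samplers.

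---

# Supplementary Material

## A. Proofs

For a simplex $\sigma$ of the triangulation, $v_\sigma$ denotes the area of $G(\sigma)$. When $G$ is injective, $v_\sigma>0$ and $\sum_\sigma v_\sigma=Z$.

### A.1. Proof of Proposition 1

We consider measures on the cube that have a positive constant density on each simplex. We must move Lebesgue measure to the one with masses $v_\sigma/Z$.

*One transfer.* Let $B$ be the bipyramid with apexes $\pm e_S$ over a simplex of $e_S^\perp$ with centroid $0$. For $|s|<1$, define $\phi_s:B\to B$ as follows: it fixes $\partial B$, sends $0$ to $se_S$, and is affine on the cone from $0$ over each of the $2S$ facets. This is a homeomorphism with Jacobian $1-s$ on the upper half and $1+s$ on the lower half. It therefore sends masses in the ratio $(1-s):(1+s)$, uniform on each half, to a uniform measure on $B$.

Let $\sigma,\sigma'$ share a facet. Let $\beta:\sigma\cup\sigma'\to B$ be a homeomorphism that maps them affinely onto the two halves. For suitable $s,s'$, the map $\beta^{-1}\phi_{s'}^{-1}\phi_s\beta$ changes any positive split of their total mass into any other. It fixes the boundary of $\sigma\cup\sigma'$, so it extends by the identity. The extension has $O_S(1)$ affine pieces. By the max–min representation of piecewise affine maps, it is a network of size $O_S(1)$ (Arora et al., 2018).

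*All transfers.* Root a spanning tree of the facet-adjacency graph of the triangulation. Choose $\eta>0$ smaller than all initial and target masses. Starting from the leaves, let each non-root simplex pass all but $\eta$ of its mass to its parent. This takes the initial measure and the target measure to the same measure, in $T-1$ transfers each. Let $h$ be the first sequence followed by the inverse of the second.

Points of the cube have nonnegative coordinates, so consecutive networks can be joined through $S$ ReLU units. Their sizes then add. ∎

### A.2. Proof of Theorem 1

*One step.* For $(t,y)\in[0,1]\times[0,1]^{S-1}$, sort the $S$ coordinates. Let $\lambda_0,\dots,\lambda_S$ be the lengths, from left to right, of the intervals into which they cut $[0,1]$. Given an ordering $(x_0,\dots,x_S)$ of the vertices of $G(\sigma)$, put

$$\Phi(t,y)=\sum_{a=0}^S\lambda_ax_a .$$

This is the classical way to sample a simplex by spacings (Devroye, 1986). Each of the $S!$ orderings of the coordinates defines a simplex that is mapped affinely onto $G(\sigma)$. So $\Phi$ samples $G(\sigma)$ uniformly and multiplies area by $S!\,v_\sigma$.

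If $\gamma_1,\dots,\gamma_S$ are the spacings of $y$ alone, then

$$\Phi(0,y)=\sum_{a=1}^S\gamma_ax_a,\qquad \Phi(1,y)=\sum_{a=1}^S\gamma_ax_{a-1}.$$

We therefore view $\Phi$ as a step from the ordered facet $(x_1,\dots,x_S)$ to the ordered facet $(x_0,\dots,x_{S-1})$.

*A closed walk.* The $S+1$ cyclic shifts of a vertex ordering form a closed walk. It visits every facet of the simplex, and it can be started at any prescribed ordered facet.

Begin with such a walk in one simplex. While unused simplices remain, choose one that shares a facet with a used simplex. Insert its closed walk at a visit to that facet, starting from the ordering found there. We end with steps $\Phi_1,\dots,\Phi_m$, where $m=(S+1)T$. Every simplex is used exactly $S+1$ times, and $\Phi_i(1,\cdot)=\Phi_{i+1}(0,\cdot)$.

*The sampler.* Let $v_i$ be the area of the simplex used in step $i$, and put $s_i=v_1+\dots+v_i$ and $s_0=0$. Define

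$$c_i(z_1)=\min\Big(1,\ \frac{((S+1)Zz_1-s_{i-1})_+}{v_i}\Big), \tag{2}$$

$$H(z_1,y)=\Phi_1(0,y)+\sum_{i=1}^m\big[\Phi_i(c_i(z_1),y)-\Phi_i(0,y)\big]. \tag{3}$$

On the slab $s_{i-1}\le(S+1)Zz_1\le s_i$, the sum telescopes to $H=\Phi_i(c_i(z_1),y)$. This slab has volume $v_i/((S+1)Z)$. Thus each $G(\sigma)$ receives mass $v_\sigma/Z$, spread uniformly. The area factor equals $(S+1)!\,Z$ on every slab, so $H$ is equiareal.

Sorting takes $O(S^2)$ minimum and maximum gates in depth $O(S)$. Each summand of (3) therefore has size $O(SD)$, and the summands are computed in parallel. ∎

### A.3. Proof of Theorem 2

Let $K_0$ be the field generated by $b$ and the parameters of $F$. It is countable. Hence the entries of almost every $V$ are algebraically independent over $K_0$, and $K$ is then the rational function field $K_0(V)$.

Let $U_1,\dots,U_\rho\subset\mathbb R^n$ be the distinct $S$-dimensional column spaces of the slopes of $F$. Choose corresponding slopes $B_1,\dots,B_\rho$. Every tangent plane of $G$ is some $VU_j$, so $r\le R\le\rho$. It suffices to prove that the polynomials

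$$d_j(V)=\det(B_j^TV^TVB_j)$$

are nonzero and that no nonempty product of them is a square.

We evaluate them at complex $V$, without conjugating. For each $j$ we find a complex line along which $d_j$ has a simple zero, at a point where no other $d_k$ vanishes. Changing the basis of $U_k$ only multiplies $d_k$ by a nonzero constant.

Choose a real basis $u_1,\dots,u_S$ of $U_j$ such that $u_1$ lies in no other $U_k$. Since $D>S$, we can consider the affine space $\mathcal A$ of complex matrices $V$ with

$$Vu_1=e_1+\sqrt{-1}\,e_{S+1},\qquad Vu_a=e_a\quad(2\le a\le S).$$

For $V\in\mathcal A$ and $u=\sum x_au_a$, we have $(Vu)^T(Vu)=x_2^2+\dots+x_S^2$.

Fix $k\ne j$. This form is positive definite on $U_j\cap U_k$, since that space does not contain $u_1$. So $U_j\cap U_k$ has a basis whose image is orthonormal for the bilinear form $x^Ty$. Extend it to a basis of $U_k$. The added vectors are linearly independent modulo $U_j$, so their images can be prescribed freely within $\mathcal A$. Every orthonormal family in $\mathbb C^D$ extends to an orthonormal basis, so we can make the Gram matrix on $U_k$ the identity. Thus $d_k$ is not identically zero on $\mathcal A$.

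Choose $V_0\in\mathcal A$ with $d_k(V_0)\neq0$ for all $k\ne j$. Choose $\varphi\in\mathbb R^n$ with $\varphi^Tu_1=1$ and $\varphi^Tu_a=0$ for $a\ge2$. Along the line $V_0+te_{S+1}\varphi^T$, the polynomial $d_j$ is a nonzero multiple of

$$1+(\sqrt{-1}+t)^2=t\,(t+2\sqrt{-1}).$$

Consequently, if $j\in I$, then $\prod_{k\in I}d_k$ has a simple zero along this line. It is therefore not the square of a polynomial. By unique factorization, it is not a square in $K_0(V)$. ∎

### A.4. Proof of Proposition 2

Almost all parameter vectors are algebraically independent over $\mathbb Q(\alpha)$. For these, Appendix A.3 gives $r=R$.

Write codes as vectors $q_\ell$ with entries in $\{\alpha,1\}$, so that

$$A_q=W_L\operatorname{diag}(q_{L-1})W_{L-1}\cdots\operatorname{diag}(q_1)W_1 .$$

Minors of these matrices are polynomials over $\mathbb Q(\alpha)$. A lower bound on rank thus holds for our parameters as soon as it holds for one real choice of weights. In particular every $A_q$ has rank $S$.

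Suppose that $q_\ell$ and $q'_\ell$ are not proportional in some layer, and let $\ell$ be the first such layer. We choose weights with $\operatorname{rank}[A_q\,|\,A_{q'}]>S$.

Choose the earlier weights so that both partial products have the same $S$-dimensional column space. The matrix $E=\operatorname{diag}(q_\ell)^{-1}\operatorname{diag}(q'_\ell)$ is not scalar, so $Ex$ is not parallel to $x$ for some $x$. Let $W_\ell$ map the common column space onto an $S$-plane that contains $x$ but not $Ex$. After layer $\ell$, the two column spaces $U,U'$ satisfy $\dim U=S$, and there is a vector $u'\in U'\setminus U$.

This property can be kept at every later layer $k$. Choose $W_k$ injective on $U$, and choose $W_ku'$ so that $\operatorname{diag}(q'_k)W_ku'\notin\operatorname{diag}(q_k)W_kU$. This is possible because the width exceeds $S$. At the output layer, the diagonal matrices are the identity.

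Hence two regions share a tangent plane only if their codes are proportional in every layer. Two distinct proportional vectors with entries in $\{\alpha,1\}$ must be the two constant vectors. Both claims follow. ∎

### A.5. Proof of Proposition 3

We adapt Chebyshev's argument on the prime factors of $j^2+1$. Put $m=2^n$. The slopes of $f_n$ are $(2j+1)/m$ for $0\le j<m$. So $K=\mathbb Q$, and the determinants are $a_j/m^2$, where

$$a_j=m^2+(2j+1)^2\in[m^2,5m^2].$$

Each $a_j$ is odd. A prime $p$ dividing it does not divide $m$, so $p\equiv1\pmod4$. The condition $p^k\mid a_j$ selects two residues of $j$ modulo $p^k$. It therefore holds for at most $2(m/p^k+1)$ indices, and for none if $p^k>5m^2$. The primes $p\le3m$ thus contribute to $\sum_j\log a_j$ at most

$$\sum_{\substack{p\le3m\\ p\equiv1\,(4)}}\Big(\frac{2m\log p}{p-1}+2\log(5m^2)\Big)=m\log m+O(m).$$

Here we used the classical estimates $\sum_{p\le x,\ p\equiv1\,(4)}(\log p)/p=\frac12\log x+O(1)$ and $\pi(x)=O(x/\log x)$.

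Since $\sum_j\log a_j\ge2m\log m$, the primes above $3m$ contribute at least $m\log m-O(m)$. Each $a_j$ has at most one such prime factor, counted with multiplicity, and that factor is at most $5m^2$. So at least $m/2-O(m/n)$ of the $a_j$ have one.

No prime above $3m$ divides two of the $a_j$, because $a_j-a_{j'}=4(j-j')(j+j'+1)$. Every nonempty product of the selected $a_j$ therefore contains a prime to the first power, and is not a square. ∎

### A.6. Proof of Lemma 1

Add a variable $y$, and put $n=P+1$ and $x=r/n$. The $2^r$ polynomials $\prod_{j\in I}(yF_j)$ have degree at most $2r\Delta$ in $n$ variables. They lie in a $K$-vector space of dimension

$$\binom{2r\Delta+n}{n}\le\big(e(2x\Delta+1)\big)^n .$$

For $x\ge0$ we have $x+1\le1.6\cdot2^{x/2}$. Hence $e(2x\Delta+1)\le10\Delta\,2^{x/2}$. By hypothesis $10\Delta<2^{x/2}$, so the dimension is less than $2^{xn}=2^r$.

There is therefore a nontrivial relation $\sum_I\kappa_I\,y^{|I|}\prod_{j\in I}F_j\equiv0$. Choose $t$ such that $\kappa_I\ne0$ for some $I$ of size $t$. The coefficient of $y^t$ shows that $\Psi=\sum_{|I|=t}\kappa_I\prod_{j\in I}X_j$ has the required property. ∎

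### A.7. Proof of Theorem 3

Choose regions of $G$ with independent determinants $d_1,\dots,d_r$. Let $A_j$ be their slopes, and let $\Pi_j$ be the affine planes spanned by their images. Let $c>0$ be the common determinant of the sampler $H$.

Since $\mu(\Pi_j)>0$, some region of $H$ sends a set of positive volume into $\Pi_j$. The affine map of that region then sends all of $\mathbb R^S$ into $\Pi_j$. Its slope $\widetilde A_j$ therefore satisfies

$$\widetilde A_j=A_jC_j,\qquad C_j=(A_j^TA_j)^{-1}A_j^T\widetilde A_j .$$

Taking Gram determinants gives $c=\det(C_j)^2d_j$, that is,

$$\det C_j=\pm\frac{\sqrt c}{d_j}\sqrt{d_j}. \tag{4}$$

Keep these $r$ codes of $H$ fixed, and replace each new parameter by a variable. Then $\det C_j$ becomes a polynomial over $K$ of degree at most $SL$ in $P$ variables. If $r>2(P+1)\log_2(10SL)$, Lemma 1 gives a relation $\Psi$ among these polynomials. Evaluating it at the actual parameters and using (4) contradicts (1).

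Finally, $P+1\le N$ and $L\le N$ by the definition of size. ∎

### A.8. Proof of Theorem 4

The regions of $G$ are defined over $K$, so we can choose a triangulation with vertices in $K^S$. All parameters in (3) then lie in $K$, except those used to compute the functions (2).

Choose one determinant $d_j$ for each of the $R$ tangent planes. Each $v_i$, and also each $1/v_i$, is a $K$-multiple of some $\sqrt{d_j}$. Split these $R$ roots into $\lceil R/k\rceil$ groups of at most $k$. Group $g$ generates an extension of $K$ of degree at most $2^k$. By the primitive element theorem, this extension is $K(\xi_g)$ for some $\xi_g>0$. So $v_i$ and $1/v_i$ are $K$-linear combinations of the powers $\xi_g^a$, $0\le a<2^k$, for one group $g$.

For $x\ge0$, a chain of units $x\mapsto(\xi_gx)_+$ computes all the products $\xi_g^ax$. We compute (2) in four stages.

1. Compute $u=(S+1)Zz_1$, using one new weight.
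2. Apply the chains to the constant $1$. Each $(u-s_{i-1})_+$ is then a unit with weights in $K$.
3. Apply a chain to this unit. A combination with weights in $K$ gives $w_i=(u-s_{i-1})_+/v_i$.
4. Output $c_i=(w_i)_+-(w_i-1)_+$.

The only possible new parameters are $(S+1)Z$ and the $\xi_g$. The total depth is $2^{k+1}+O(S)$. For the last assertion, take $k=\lfloor\log_2L\rfloor-2$ and compare with Theorem 3. ∎

### A.9. Proof of Theorem 5

*Test boxes.* Choose regions $\omega_j$ of $G$ with independent determinants $d_j$, $1\le j\le r$. Let $z\mapsto A_jz+b_j$ be their affine maps, with image planes $\Pi_j$.

The manifold is a finite union of closed polytopes of dimension at most $S$. Any of them that is not contained in $\Pi_j$ meets $\Pi_j$ in dimension less than $S$. We can thus choose a point in the relative interior of $G(\omega_j)$ that lies in none of those polytopes. Let $X_j\subset\mathbb R^D$ be a small closed rational box with this point in its interior. Then $M\cap X_j=\Pi_j\cap X_j$ and $\mu(\partial X_j)=0$.

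The polytope $\{z:A_jz+b_j\in X_j\}$ is defined over $K$, so its volume $c_j>0$ lies in $K$. Hence

$$\mu(X_j)=c_j\sqrt{d_j}/Z. \tag{5}$$

*Probabilities as rational expressions.* Let $H$ satisfy one of the two size hypotheses. Denote its number of hidden units by $n$ and its vector of nonzero parameters by $\theta$. Put $p_j=\Pr(H(z)\in X_j)$.

Split this event according to the code of $z$, and discard the parts of volume zero. The closure of each remaining part is a polytope defined by $n+2S'+2D$ inequalities. These come from the code, the cube and the box. Their coefficients are polynomials in $\theta$ over $K$ of degree at most $L$.

List the vertices of all these polytopes, for all $j$, repeating a vertex if it belongs to several polytopes. Let $\nu$ be the length of the list. By Cramer's rule, each listed vertex has the form $u(\theta)/\delta(\theta)$. Here $\delta$ and the entries of $u$ have degree at most $S'L$, and $\delta(\theta)\ne0$.

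Triangulate each polytope using only its own vertices. A simplex with vertices $u_a/\delta_a$, $0\le a\le S'$, has volume

$$\pm\frac{1}{S'!\,\prod_a\delta_a}\det\begin{pmatrix}\delta_0&\cdots&\delta_{S'}\\u_0&\cdots&u_{S'}\end{pmatrix}.$$

Let $\Gamma$ be the product of all $\nu$ denominators. Summing over the simplices gives

$$p_j=F_j(\theta)/\Gamma(\theta),\qquad \deg F_j\le S'L\nu, \tag{6}$$

with $F_j$ a polynomial over $K$. We need (6) only at the actual parameter $\theta$, so no general position assumption on $H$ is required.

*First size hypothesis.* There are at most $2^n$ codes, and each polytope has at most $2^{n+2S'+2D}$ vertices. So $\nu\le r4^N$, and we may take $\Delta=N^2r4^N$. There are $P\le N-1$ variables. Using $\log_2(10N^2)\le3N$ for $N\ge2$, and $\log_2r\le2\sqrt r$, we get

$$2(P+1)\log_2(10\Delta)\le10N^2+4N\sqrt r<r\qquad\text{if }N\le\sqrt r/6 .$$

*Second size hypothesis.* A layer of width $w$ cuts each existing region into at most $(w+1)^{S'}\le N^{S'}$ regions. Each polytope has at most $(2N)^{S'}$ vertices. So we may take $\Delta=S'L\,r\,(2N)^{S'L}$. Since $N\le r$,

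$$2(P+1)\log_2(10\Delta)\le10\,NS'L\log_2(2r)<r .$$

*Conclusion.* In both cases, Lemma 1 gives a relation $\Psi$ among the $F_j$. Since $\Psi$ is homogeneous, (6) implies $\Psi(p_1,\dots,p_r)=0$.

The tuple $(F_1,\dots,F_r)$ is determined by discrete data: the architecture, the codes retained, the inequalities chosen at each vertex, the triangulations and the signs. As $N\le r$, there are finitely many possibilities. Choose one relation for each, and let $\Psi^*$ be their product. Then $\Psi^*(p_1,\dots,p_r)=0$ for every admissible $H$. On the other hand, (1) and (5) give

$$\Psi^*(\mu(X_1),\dots,\mu(X_r))\ne0.$$

Suppose that the laws of a sequence of admissible networks converged to $\mu$ in Wasserstein distance. They would converge weakly. Since $\mu(\partial X_j)=0$, we would have $p_j\to\mu(X_j)$ for every $j$. This contradicts the continuity of $\Psi^*$. ∎
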